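\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}[1]{\mathrm{I}[#1]}
\newcommand{\Ent}[1]{\mathrm{H}[#1]}
\newcommand{\IJS}[1]{\mathrm{I_{JS}}[#1]}
\newcommand{\KL}[2]{\mathrm{D_{KL}}[#1\,\|\,#2]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tail}{\mathrm{tail}}

\title{From a Jensen--Shannon Discriminator to a Near-Optimal Representation:
A Polynomial-Time Approximation Scheme for the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation learning usually replaces Mutual Information (MI) by a tractable lower bound, such as the one that Dorent, Golland and Wells derive from the Jensen--Shannon divergence (JSD). Raising a lower bound does not show that a representation is close to the best one, and finding the best one in the Information Bottleneck (IB) sense is NP-hard. We prove that the IB problem nevertheless has a polynomial-time approximation scheme. Given a joint distribution on finite alphabets and an achievable rate and distortion, our algorithm finds an encoder that meets both within a factor $1+\eps$. It rests on a convex surrogate whose relative accuracy does not depend on the alphabets. We then pass to arbitrary spaces. Any discriminator with nearly optimal cross-entropy can be converted, using samples, into an encoder whose IB objective is within a factor $1+\eps$ of the global optimum, up to an explicit additive error. The cost is polynomial in the effective range of the density ratio and independent of the dimension. Finally, we show that a fully polynomial scheme would imply $\mathrm{P}=\mathrm{NP}$, and that optimizing the JSD bound directly can lose an arbitrarily large factor.
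\end{abstract}

\section{Introduction}

A good representation $T$ of an input $U$ is compact and keeps what $U$ says about a target $V$. The Information Bottleneck (IB) \cite{tishby} measures both properties by Mutual Information (MI). It minimizes
\begin{equation}\label{eq:F}
\F_\beta(T)\doteq \I{U;T}+\beta\,\I{U;V\mid T}
\end{equation}
over all stochastic encoders $p(t\mid u)$. Up to the constant $\beta\,\I{U;V}$, this is the familiar objective $\I{U;T}-\beta\,\I{T;V}$. We write $\F^*_\beta$ for its infimum.

In practice, $\I{T;V}$ is replaced by a surrogate. A common choice is the Jensen--Shannon information $\IJS{T;V}$, the JSD between the joint law and the product of the marginals, because it can be learned by binary classification \cite{goodfellow,hjelm}. Dorent, Golland and Wells \cite{dorent} justified this choice by finding the best function $\Xi$ for which
\begin{equation}\label{eq:xi}
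\Xi\big(\IJS{T;V}\big)\le \I{T;V}.
\end{equation}

This guarantee is one-sided. It does not say whether discriminative learning can reach a representation that is nearly as good as the best one. There is also a computational obstacle. The objective \eqref{eq:F} is not convex, and Bruno and Vaccaro \cite{bruno} recently proved that minimizing it is NP-hard, even when $p_{UV}$ is given as a table.

We show that the global optimum can be approached to any fixed relative accuracy in polynomial time, and that a discriminator supplies enough information to do so. Our first result concerns finite alphabets. If some encoder has $\I{U;T}\le R$ and $\I{U;V\mid T}\le D$, we find one with
\begin{equation}\label{eq:main1}
\I{U;T}\le(1+\eps)R,\qquad \I{U;V\mid T}\le(1+\eps)D .
\end{equation}
The running time is polynomial in the input size and $1/D$, with an exponent that depends only on $\eps$.

Our second result concerns arbitrary spaces. Take a discriminator between true and scrambled pairs $(u,v)$ whose cross-entropy exceeds the optimum by $\delta$. For any clipping level $K$, we turn it into an encoder with
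\begin{equation}\label{eq:main2}
\E\,\F_\beta(T)\le(1+\eps)\F_\beta^*+C\beta\Big(\frac1K+\tail(K)+K^3\sqrt\delta\Big).
\end{equation}
Here $C$ is an absolute constant, and $\tail(K)$ is the part of $\I{U;V}$ carried by density ratios above $K$. For fixed $\eps$ and $\beta$, the numbers of samples, discriminator calls and operations are polynomial in $K$. We make no assumption on smoothness, on dimension, or on the form of the optimal encoder.

After a review of earlier work in Section~\ref{sec:related}, Section~\ref{sec:range} collects the facts about encoders that we need. Section~\ref{sec:main} builds the convex surrogate and states the main theorems. Section~\ref{sec:tight} examines their tightness, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

\section{Related work}\label{sec:related}

\textbf{Solving the Information Bottleneck:} The problem goes back to Witsenhausen and Wyner \cite{ww}. It was brought to learning by Tishby, Pereira and Bialek \cite{tishby}. Exact solutions are known for special sources, such as Gaussian vectors \cite{chechik}. The alternating algorithm of \cite{tishby} and its successors \cite{huang,chen} come with convergence proofs, but their limit need not be a global optimum. Hirche and Winter \cite{hirche} bound the alphabet size of a near-optimal encoder in terms of the accuracy and the number of labels, which helps when there are very few labels. For clustering into a prescribed number of groups, which is a different constraint, Chaudhuri and McGregor \cite{cm} approximate the distortion within a logarithmic factor. The closest work is \cite{bruno}, which asks whether the IB optimum can be computed or approximated efficiently and rules out inverse-polynomial additive error. We know of no published polynomial-time approximation guarantee for general sources.

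\textbf{Variational and discriminative surrogates:} Neural methods optimize variational bounds on MI \cite{alemi,poole} or the JSD \cite{hjelm}. The optimal JSD discriminator determines the density ratio \cite{goodfellow}, and \cite{dorent} expresses the excess cross-entropy $\delta$ as an average Kullback--Leibler divergence between posteriors. We use both facts. These works compare a surrogate with the MI of a given representation, whereas we compare the representation with all others. McAllester and Stratos \cite{ms} show that certifying MI from samples has a cost exponential in the MI. Our cost has the same form, since $K$ plays the role of $e^{\I{U;V}}$.

\textbf{Convex hierarchies and entropy arguments:} Our surrogate is a lifted relaxation in the spirit of Sherali and Adams \cite{sa}. Its constraints come from the copy lemma of Zhang and Yeung \cite{zy,dfz}. Szegedy \cite{szegedy} iterated such copies in his work on Sidorenko's conjecture. Our rounding draws on three ideas: conditioning on a few variables \cite{brs,rt}, the tree-shaped witnesses used for densest subgraphs \cite{bccfv}, and the penalized optimizers in Tao's entropy proof of the regularity lemma \cite{tao}. Ordering information by a slope parameter is analogous to the Harder--Narasimhan filtration \cite{hn}. The passage to arbitrary spaces uses Maurey's sampling argument \cite{pisier} and sample compression \cite{lw}.

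\section{Rate--distortion range of encoders}\label{sec:range}

Logarithms are natural. An \emph{encoder} is a Markov kernel from $U$ to a finite set. Its output $T$ is conditionally independent of $V$ given $U$. Its \emph{rate} is $\I{U;T}$, and its \emph{distortion} is $\I{U;V\mid T}=\I{U;V}-\I{T;V}$. Allowing infinite output spaces would not change $\F_\beta^*$, because quantizing $T$ cannot raise the rate and can approximate $\I{T;V}$ arbitrarily well.

A pair $(R,D)$ is \emph{achievable} if some encoder has rate at most $R$ and distortion at most $D$. By data processing, every achievable pair satisfies
\begin{equation}\label{eq:dpi}
\I{U;V}\le R+D .
\end{equation}
The constant encoder is therefore optimal when $\beta\le1$. We assume $\beta\ge1$ from now on, so that $\I{U;V}\le\F_\beta^*\le\beta\,\I{U;V}$.

We use three standard operations on finite alphabets.
\begin{enumerate}
\item \textbf{Time-sharing.} Choosing one of several encoders at random, and revealing the choice, averages their rates and their distortions.

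\item \textbf{Repeating the label.} Let $V,V_1,\dots,V_t$ be independent labels given $U$, and put $Z=(V_1,\dots,V_t)$. For any encoder $T$,
\begin{equation}\label{eq:repeat}
t\,\I{U;V\mid T,Z}\le \I{U;Z\mid T}\le t\,\I{U;V\mid T}.
\end{equation}
This follows from the chain rule, since $\I{U;V\mid T,V_1,\dots,V_k}=\Ent{V\mid T,V_1,\dots,V_k}-\Ent{V\mid U}$ is nonincreasing in $k$.

\item \textbf{Copying} \cite{zy,dfz}. Given $(A,B,S)$, draw $S'$ afresh from the conditional law of $S$ given $B$. Then $(B,S')$ has the law of $(B,S)$, and $\I{A,B;S'}=\I{B;S}$. The copy keeps what $S$ says about $B$ and discards the rest.
\end{enumerate}

\section{A trained discriminator yields a near-optimal representation}\label{sec:main}

We first construct a convex problem that bounds the IB optimum from both sides. We then derive the approximation scheme, and finally replace the table $p_{UV}$ by a discriminator.

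\subsection{A convex surrogate with a two-sided guarantee}\label{sec:surrogate}

Let $(U,Y)$ take values in finite sets. The label is called $Y$ here because it will not always be $V$. Fix a \emph{level} $m$. Let $Y,Y_1,\dots,Y_m$ be independent labels given $U$, and put
\[
X\doteq(U,Y_1,\dots,Y_m).
\]

Someone who knew an optimal $T$ could generate tuples of labels by two moves: reveal an unused label, or copy what a tuple says about an unused label, conditionally on $T$. The surrogate records the laws of all short tuples obtained in this way. It does not represent $T$ itself.

A \emph{word} is a finite, possibly empty, sequence of blocks. A \emph{block} is either a bullet $\bullet$ or $[s]$, where $s$ is a word. We write $ws$ for concatenation. Let $\ell(w)$ be the number of bullets in $w$ at all depths, and let the size $|w|$ be $\ell(w)$ plus the number of bracket pairs. The set $\mathcal W_m$ of words of size at most $m$ has at most $3^{2m+1}$ elements.

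A \emph{pseudo-encoder} $\xi$ of level $m$ assigns to each $w\in\mathcal W_m$ a number $b_w\ge0$ and a kernel $Q_w$ from $X$ to $\mathcal Y^{\ell(w)}$. The output of $Q_w$ is denoted $W_w$. The label $Y$ is always independent of $(X,W_w)$ given $U$. For a word that begins with $w$, we split the output as $(W,S)$, where $W$ consists of the first $\ell(w)$ coordinates. With $k=|w|+1$, we impose the following constraints whenever the words involved lie in $\mathcal W_m$.
\begin{enumerate}
\item[(P1)] The pair $(X,W)$ has the same law under $Q_{ws}$ as under $Q_w$, and $b_{ws}\le b_w$.
\item[(P2)] Under $Q_{w\bullet}$ we have $S=Y_k$, and $(W,Y_k)$ has the law of $(W,Y)$.
\item[(P3)] The law of $(W,Y_k,S)$ under $Q_{w[s]}$ equals the law of $(W,Y,S)$ under $Q_{ws}$.
\end{enumerate}
All these constraints are linear. Define $a_\emptyset=0$ and
\begin{equation}\label{eq:a}
a_{w\bullet}\doteq a_w+b_w+\Ent{Y\mid U},\qquad a_{w[s]}\doteq a_w+b_w-b_{ws}.
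\end{equation}
The intended values are $b_w=\I{U;Y\mid T,W_w}$ and $a_w=\I{X;W_w\mid T}$. The surrogate rate and distortion are
\begin{equation}
\mathsf R(\xi)\doteq\max_{w\in\mathcal W_m}\big(\I{X;W_w}-a_w\big),\qquad \mathsf D(\xi)\doteq b_\emptyset .
\end{equation}
The law of $X$ is fixed and MI is convex in the channel, so $\mathsf R$ is convex. The function $\mathsf D$ is linear.

\begin{theorem}\label{thm:surrogate}
\textup{(a)} For every encoder $T$ and every level, there is a pseudo-encoder $\xi$ with $\mathsf R(\xi)\le\I{U;T}$ and $\mathsf D(\xi)=\I{U;Y\mid T}$.

\textup{(b)} Let $L\ge2$ be an integer and $R>0$. Let $\xi$ be a pseudo-encoder of level $m=L^L+1$ with $\mathsf R(\xi)\le R$. There are words $w_0,\dots,w_{L-1}$ such that uniform time-sharing among $W_{w_0},\dots,W_{w_{L-1}}$ gives an encoder $T$ with
\[
\I{U;T}\le R,\qquad \I{U;Y\mid T}\le\mathsf D(\xi)+\frac{3R+\I{U;Y}}{L}.
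\]
\end{theorem}

In part (b), each $W_w$ is viewed as an encoder of $U$ that draws $Y_1,\dots,Y_m$ privately.

Let $D^*(R)$ be the least distortion at rate $R$, and let $D_m(R)$ be the minimum of $\mathsf D$ subject to $\mathsf R\le R$. The theorem says that
\begin{equation}\label{eq:sandwich}
D_m(R)\le D^*(R)\le D_m(R)+\frac{3R+\I{U;Y}}{L}.
\end{equation}
The alphabet sizes do not appear.

\textbf{Rounding:} We let a parameter $\tau$ rise from $0$ to $1$ and extend the current word whenever this increases $\tau\,\I{X;W_w}-a_w$ enough. If a later extension said much about $Y$ while lowering $b_w$ only a little, then its copy would have been worth adding earlier. So $b_w$ falls at least $\tau$ times as fast as the true distortion. Integrating over $\tau$ shows that the average true distortion along the way is about $b_\emptyset$ or less. Appendices~\ref{app:a} and~\ref{app:b} give the proof.

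\subsection{An approximation scheme on finite alphabets}

The error in \eqref{eq:sandwich} is small relative to $D$ as long as $R/D$ is bounded. When $R/D$ is large, we group about $\eps R/D$ labels into one, using \eqref{eq:repeat}, and shrink the resulting alphabet by sampling. Below, $p_{UV}$ is a rational table and $N$ is the bit length of the input.

\begin{theorem}\label{thm:ptas}
For every $\eps\in(0,1]$ there is a randomized algorithm with the following guarantee. Given $p_{UV}$ and an achievable pair of positive rationals $(R,D)$, it runs in time $(N+1/D)^{C_\eps}$, where $C_\eps=(2/\eps)^{O(1/\eps^2)}$. With probability at least $2/3$, it returns the table of an encoder satisfying \eqref{eq:main1}.
\end{theorem}

The rate constraint can be met exactly. Erasing the output with probability $\eps/(1+\eps)$ gives rate at most $R$ and distortion at most $D+\eps\,\I{U;V}$. The next statement treats the objective \eqref{eq:F}. We allow $C_\eps$ to change by an absolute factor from one statement to the next.

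\begin{corollary}\label{cor:lagrange}
Let $\eps\in(0,1]$.

\textup{(a)} For each fixed rational $\beta\ge1$, a deterministic polynomial-time algorithm finds an encoder with $\F_\beta(T)\le(1+\eps)\F_\beta^*$.

\textup{(b)} If $\beta\ge1$ and $\gamma\in(0,1]$ are part of the input, a randomized algorithm finds an encoder with $\E\,\F_\beta(T)\le(1+\eps)\F_\beta^*+\gamma$ in time $(N+\beta/\gamma)^{C_\eps}$.
\end{corollary}

The proofs are in Appendices~\ref{app:ptas} and~\ref{app:cor}. The corollary also covers the weighted sum rates $\I{A,B;T}+\lambda_1\Ent{A\mid T}+\lambda_2\Ent{B\mid T}$ of the Gray--Wyner network \cite{gw}. Take $U=(A,B)$ and $\beta=\lambda_1+\lambda_2$, and let $V$ equal $(1,A)$ or $(2,B)$ with probabilities $\lambda_1/\beta$ and $\lambda_2/\beta$.

\subsection{From discriminator cross-entropy to an encoder}

Now let $U$ and $V$ take values in standard Borel spaces, with $\I{U;V}<\infty$. Let $r$ be the density of $p_{UV}$ with respect to $p_U\otimes p_V$, and put
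\[
\tail(K)\doteq\E_{p_{UV}}\big[\mathbf 1\{r>K\}\log r\big].
\]
This tends to $0$ as $K\to\infty$, and it is zero if $V$ is uniform on at most $K$ classes.

A \emph{discriminator} is a measurable function $q(u,v)\in[0,1]$. Its cross-entropy and its gap to the JSD are
\begin{equation}
\begin{aligned}
\mathcal L_{\rm CE}(q)&\doteq-\tfrac12\E_{p_{UV}}[\log q]-\tfrac12\E_{p_U\otimes p_V}[\log(1-q)],\\
\delta&\doteq\IJS{U;V}-\big(\log2-\mathcal L_{\rm CE}(q)\big)\ge0 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:disc}
For every $\eps\in(0,1]$ there is a randomized algorithm with the following guarantee for all $p_{UV}$ and $q$. Given $\beta\ge1$ and an integer $K\ge2$, it uses $K^{O(\beta)}$ fresh samples from $p_U$ and $p_V$, $K^{O(\beta)}$ evaluations of $q$, and $K^{C_\eps\beta}$ further operations. It returns an encoder $T$ with
\[
\E\,\F_\beta(T)\le(1+\eps)\F_\beta^*+C\beta\Big(\frac1K+\tail(K)+K^3\sqrt\delta\Big),
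\]
where $C$ is an absolute constant. Computing the law of $T$ at a new input takes $K^{O(\beta)}$ evaluations of $q$ and operations.
\end{theorem}

Here $\F_\beta(T)$ is the true population objective, and the expectation is over the samples and the coins of the algorithm. Since $\F_\beta(T)\ge\F_\beta^*$ always, Markov's inequality turns the statement into a bound in probability. The algorithm has three steps.
\begin{enumerate}
\item Evaluate the clipped odds $q/(1-q)$ on all pairs of sampled inputs and sampled labels.
\item Apply Corollary~\ref{cor:lagrange}(b) to the finite source defined by this table.
\item Sample a small codebook from the solution, and encode new inputs by a softmax over the codebook.
\end{enumerate}
Appendix~\ref{app:disc} gives the details and the proof.

\section{Tightness}\label{sec:tight}

\subsection{The JSD bound alone does not suffice}

One might try to avoid the convex step by substituting the bound \eqref{eq:xi} for $\I{T;V}$ in the IB objective. The constant encoder is always within a factor $\beta$ of the optimum. The substitution can do almost as badly. We use only that $\Xi$ is finite and increasing on $[0,\log2)$, with $\Xi(0)=0$ \cite{dorent}.

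\begin{proposition}
Fix $\beta>2$. Let $U$ be uniform on $n$ symbols, and let $V$ be $U$ erased with probability $1/2$. As $n\to\infty$, every encoder that does at least as well as the constant one on the objective $\I{U;T}-\beta\,\Xi(\IJS{T;V})$ satisfies $\F_\beta(T)\ge(\beta/2-o(1))\F_\beta^*$.
\end{proposition}

\begin{proof}
The quantity $\IJS{T;V}$ is the average over $v$ of the JSD between $p_{T\mid V=v}$ and $p_T$. The erasure contributes zero, so $\Xi(\IJS{T;V})\le c_0\doteq\Xi(\frac12\log2)$. The constant encoder scores $0$, so an encoder that does as well has $\I{T;V}\le\I{U;T}\le\beta c_0$. Hence $\F_\beta(T)\ge\frac\beta2\log n-\beta^2c_0$. The encoder $T=U$ shows that $\F_\beta^*\le\log n$.
\end{proof}

\subsection{No fully polynomial scheme exists}

Bruno and Vaccaro \cite{bruno} prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates
\[
\sup_T\big(\I{T;V}-\tfrac12\I{U;T}\big)=\I{U;V}-\tfrac12\F_2^*
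\]
within $1/(54n^{3/2})$ bits, where $n=|\mathcal U|$. Since $\F_2^*\le\log n$, a relative error $\eps=1/(100n^3)$ would achieve this. So, unless $\mathrm P=\mathrm{NP}$, the running time in Corollary~\ref{cor:lagrange}(a) cannot be polynomial in $1/\eps$ as well. The two results together place the IB objective among the problems that have an approximation scheme but no fully polynomial one.

\section{Conclusion}\label{sec:conclusion}

We have shown that the Information Bottleneck can be solved globally, to any fixed relative accuracy, in polynomial time. On arbitrary spaces the problem reduces to training one binary classifier and solving convex programs. This complements the lower bound of \cite{dorent}: a nearly optimal discriminator certifies dependence, and it also leads to a nearly optimal representation.

The results have three limitations. The exponent $C_\eps$ is far too large for practice, and we do not know whether it can be made polynomial in $1/\eps$. The accuracy is relative to the rate and the distortion, so it says little about encoders that retain a vanishing fraction of $\I{U;V}$. Finally, Theorem~\ref{thm:disc} takes the trained discriminator as given and does not bound the cost of training it.

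\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:surrogate}(a)}\label{app:a}

Let $T$ be independent of all the labels given $U$. By induction on size, we define $W_w$ as a randomized function of $(T,Y_1,\dots,Y_{|w|})$. The tuple $W_\emptyset$ is empty. To append a block to $w$, first generate $W=W_w$ and put $k=|w|+1$.
\begin{itemize}
\item For $w\bullet$, append $Y_k$.
\item For $w[s]$, note that $ws$ has smaller size, so $W_{ws}=(W,S)$ is already defined. Let $\sigma(\cdot\mid T,W,Y)$ be the conditional law of $S$ given $(T,W,Y)$ in that construction. Append a fresh draw $S'$ from $\sigma(\cdot\mid T,W,Y_k)$.
\end{itemize}
Let $Q_w$ be the conditional law of $W_w$ given $X$, and set
\[
b_w=\I{U;Y\mid T,W_w}=\Ent{Y\mid T,W_w}-\Ent{Y\mid U}.
\]

Each tuple is built by extending the tuples of its prefixes, and conditioning reduces entropy. This gives (P1). Given $U$, the label $Y_k$ is independent of $(T,W)$, so $(T,W,Y_k)$ has the law of $(T,W,Y)$. This gives (P2). It also shows that $(T,W,Y_k,S')$ has the law of $(T,W,Y,S)$, which gives (P3).

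The variable $Y_k$ is a coordinate of $X$, and $S'$ is independent of $X$ given $(T,W,Y_k)$. Therefore
\begin{align*}
\I{X;Y_k\mid T,W}&=\Ent{Y\mid T,W}=b_w+\Ent{Y\mid U},\\
\I{X;S'\mid T,W}&=\I{Y_k;S'\mid T,W}=\I{Y;S\mid T,W}=b_w-b_{ws}.
\end{align*}
By the chain rule and \eqref{eq:a}, $a_w=\I{X;W_w\mid T}$ for every $w$. Finally,
\[
\I{X;W_w}\le\I{X;T}+\I{X;W_w\mid T}=\I{U;T}+a_w .
\]
So $\mathsf R(\xi)\le\I{U;T}$, while $b_\emptyset=\I{U;Y\mid T}$ by definition. \qed

\subsection{Proof of Theorem~\ref{thm:surrogate}(b)}\label{app:b}

Write $I_w=\I{X;W_w}$ and $D_w=\I{U;Y\mid W_w}=\Ent{Y\mid W_w}-\Ent{Y\mid U}$. As an encoder of $U$, the tuple $W_w$ has rate at most $I_w$ and distortion $D_w$. For $\tau\in[0,1]$, define
\[
g_\tau(w)=\tau I_w-a_w,\qquad G_\tau(w)=b_w-\tau D_w .
\]

\textbf{Step 1: the effect of one block.} By (P1), data processing and (P3),
\[
I_{w[s]}-I_w=\I{X;S\mid W}\ge\I{Y_k;S\mid W}=D_w-D_{ws},
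\]
where the two middle terms are computed under $Q_{w[s]}$. By (P1) and (P2), $I_{w\bullet}-I_w=\Ent{Y_k\mid W}=D_w+\Ent{Y\mid U}$. Combining these with \eqref{eq:a} gives
\begin{align}
g_\tau(w[s])-g_\tau(w)&\ge G_\tau(ws)-G_\tau(w),\label{eq:copygain}\\
g_1(w\bullet)-g_1(w)&=-G_1(w).\label{eq:bulletgain}
\end{align}

\textbf{Step 2: choice of the words.} Put $\tau_j=j/L$ and $\pi_j=R\,L^{j-L-1}$. Let $w_0=\emptyset$. For $j=1,\dots,L$, let $w_j=w_{j-1}s_j$ maximize
\[
g_{\tau_j}(w)-\pi_j|w|
\]
over all $w\in\mathcal W_m$ that begin with $w_{j-1}$. The word $w_{j-1}$ is itself a candidate, so
\begin{equation}\label{eq:Delta}
\Delta_j\doteq g_{\tau_j}(w_j)-g_{\tau_j}(w_{j-1})\ge\pi_j|s_j|\ge0 .
\end{equation}

\textbf{Step 3: the rate.} We have $g_{\tau_j}(w_j)=g_{\tau_{j-1}}(w_{j-1})+I_{w_{j-1}}/L+\Delta_j$ and $g_0(w_0)=0$. Summing over $j$,
\begin{equation}\label{eq:rate}
\frac1L\sum_{j=0}^{L-1}I_{w_j}+\sum_{j=1}^L\Delta_j=g_1(w_L)\le\mathsf R(\xi)\le R .
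\end{equation}
This proves the bound on the rate. With \eqref{eq:Delta}, it also gives $|w_L|\le R/\pi_1=L^L=m-1$.

\textbf{Step 4: the distortion.} Let $1\le j<L$. The word $w_j[s_{j+1}]$ has size $|w_{j+1}|+1\le m$, so it was a candidate when $w_j$ was chosen. By \eqref{eq:copygain}, the optimality of $w_j$ and \eqref{eq:Delta},
\[
G_{\tau_j}(w_{j+1})-G_{\tau_j}(w_j)\le\pi_j\big(|s_{j+1}|+1\big)\le\frac{\Delta_{j+1}}L+\pi_j .
\]
For $j=0$ the left side is $b_{w_1}-b_\emptyset$, which is at most $0$ by (P1). The word $w_L\bullet$ was a candidate in the last round, so \eqref{eq:bulletgain} gives $G_1(w_L)\ge-\pi_L$.

Now use $G_{\tau_{j+1}}(w_{j+1})=G_{\tau_j}(w_{j+1})-D_{w_{j+1}}/L$ and $G_0(w_0)=b_\emptyset$, and sum over $j$:
\[
-\pi_L\le G_1(w_L)\le b_\emptyset-\frac1L\sum_{j=1}^LD_{w_j}+\frac1L\sum_{j=2}^L\Delta_j+\sum_{j=1}^{L-1}\pi_j .
\]
We have $\sum_j\Delta_j\le R$ by \eqref{eq:rate}, and $\sum_{j=1}^L\pi_j\le R/(L-1)\le2R/L$. Hence
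\[
\frac1L\sum_{j=1}^LD_{w_j}\le b_\emptyset+\frac{3R}L .
\]
Replacing $D_{w_L}\ge0$ by $D_{w_0}=\I{U;Y}$ raises this average by at most $\I{U;Y}/L$. \qed

\subsection{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}

Let $n=|\mathcal U|$. We may assume that $\eps$ is the reciprocal of an integer.

\textbf{Solving the surrogate.} The pseudo-encoders with $b_\emptyset$ below a given rational bound form a rational polytope described by $N^{O(m)}$ bits. For any kernel $\rho$,
\[
\I{X;W_w}\ge\Ent X+\E\log\rho(X\mid W_w),
\]
and the right side is affine in $Q_w$. At a given point of the polytope, take $\rho$ to be the true posterior, mixed with the uniform law at weight $\kappa$. The inequality is then tight up to $-\log(1-\kappa)$, and its coefficients are at most $\log(|\mathcal X|/\kappa)$ in absolute value. So $\mathsf R$ has efficiently computable approximate subgradients. The ellipsoid method \cite{gls} therefore finds a rational point of the polytope that minimizes $\mathsf R$, or $\mathsf R+\beta\mathsf D$, within any $\kappa>0$. Its running time is polynomial in $N^m$ and $\log(1/\kappa)$.

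\begin{lemma}\label{lem:balanced}
Let $(R,D)$ be an achievable pair of positive rationals for a rational source $(U,Y)$, with $R\le8D/\eps$. In deterministic time $N^{C_\eps}$ one can find an encoder with rate at most $(1+\eps/3)R$ and distortion at most $(1+\eps/3)D$.
\end{lemma}

\begin{proof}
Take $L=150/\eps^2$ and $m=L^L+1$. By Theorem~\ref{thm:surrogate}(a), we can compute a pseudo-encoder with $\mathsf D\le D$ and $\mathsf R\le(1+1/L)R$. By part (b) and \eqref{eq:dpi}, some $L$-tuple of words gives rate at most $(1+1/L)R$ and distortion at most $D+(5R+D)/L$.

There are $2^{O(mL)}$ tuples. Evaluating each to precision $R/(3L)$, we find one with rate at most $(1+2/L)R$ and distortion at most $D+(6R+D)/L$. Finally, $2/L\le\eps/3$ and $(6R+D)/L\le49D/(\eps L)\le\eps D/3$.
\end{proof}

The grouped label $Z=(V_1,\dots,V_t)$ has exponentially many values. The next lemma replaces it by a label with few values.

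\begin{lemma}\label{lem:sparse}
Given $t$ and a rational $\gamma>0$, one can construct in time polynomial in $N$, $t$ and $1/\gamma$ a rational channel from $U$ to a label $Y$ with the following property. With probability at least $2/3$, every encoder $T$ satisfies
\[
\big|\I{U;Y\mid T}-\I{U;Z\mid T}\big|\le\gamma,\qquad
\big|\I{U;V\mid T,Y}-\I{U;V\mid T,Z}\big|\le\gamma .
\]
Here $T,V,Y,Z$ are independent given $U$.
\end{lemma}

\begin{proof}
Assume $\gamma\le1$. For a law $\mu$ on $\mathcal U$, let $\Psi_1(\mu)$ be its entropy, and let $\Psi_2(\mu)$ be the MI between $U\sim\mu$ and its label $V$. Both lie in $[0,\log n]$ and vanish at point masses. Extend them to $\mathbb R_+^n$ by homogeneity of degree one, and let $\circ$ denote the entrywise product. For a channel $A$, put
\[
\Psi_i^A(\mu)=\sum_z\Psi_i\big(\mu\circ A(z\mid\cdot)\big).
\]
If $A$ is the channel from $U$ to $Z$, averaging over the posteriors $\mu$ of $T$ gives $\Ent{U\mid T,Z}$ for $i=1$ and $\I{U;V\mid T,Z}$ for $i=2$. So it suffices to find a channel $A'$ with $|\Psi_i^{A'}-\Psi_i^A|\le\gamma$ at all $\mu$, for $i=1,2$.

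Let $\bar A=\frac1n\sum_uA(\cdot\mid u)$. Draw $z_1,\dots,z_M$ independently from $\bar A$, and put $\lambda_j(u)=A(z_j\mid u)/\bar A(z_j)\in[0,n]$. Then
\[
\E\lambda_j(u)=1,\qquad \E\Psi_i(\mu\circ\lambda_j)=\Psi_i^A(\mu),\qquad 0\le\Psi_i(\mu\circ\lambda_j)\le n\log n .
\]

Up to a linear term, $\Psi_i(x)$ is a signed sum of at most $n+|\mathcal V|+1$ terms $s\log s$, where each $s$ is a linear form in $x$ with coefficients in $[0,1]$. Hence $\mu\mapsto\Psi_i(\mu\circ\lambda_j)$ is H\"older of order $1/2$, with a constant polynomial in $n$ and $|\mathcal V|$. Its values are thus determined within $\gamma/8$ by a fixed net of $(n|\mathcal V|/\gamma)^{O(n)}$ points.

Apply Hoeffding's inequality and a union bound over this net. For some $M$ polynomial in $n$, $|\mathcal V|$ and $1/\gamma$, with probability at least $9/10$,
\[
\Big|\frac1M\sum_j\Psi_i(\mu\circ\lambda_j)-\Psi_i^A(\mu)\Big|\le\frac\gamma2,\qquad
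\frac1M\sum_j\lambda_j(u)\le1+\frac{\gamma}{2n}
\]
for all $i$, $\mu$ and $u$. The margin over $2/3$ absorbs the error of sampling with fair coins.

On this event, set $A'(j\mid u)=\lambda_j(u)/\big((1+\frac\gamma{2n})M\big)$, and send the remaining mass of each $u$ to a symbol used only by $u$. These private symbols contribute nothing to $\Psi_i^{A'}$. So $\Psi_i^{A'}(\mu)$ is the first average above divided by $1+\frac{\gamma}{2n}$. It differs from $\Psi_i^A(\mu)$ by at most $\frac\gamma2+\frac{\gamma\log n}{2n}\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Every rate is at most $\log n$, so we may assume $R\le n$. If $R\le8D/\eps$, apply Lemma~\ref{lem:balanced} with $Y=V$. Otherwise, put
\[
t=\Big\lfloor\frac{\eps R}{4D}\Big\rfloor,\qquad \gamma=\frac{\eps D}6 .
\]
Then $2\le t\le n/D$ and $\eps R/8\le tD\le\eps R/4$. Construct $Y$ by Lemma~\ref{lem:sparse}, and suppose that the construction succeeds.

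Let $D'=tD+\gamma\le(1+\eps/12)tD$. By \eqref{eq:repeat}, the pair $(R,D')$ is achievable for $(U,Y)$. Since $R\le8D'/\eps$, Lemma~\ref{lem:balanced} gives an encoder $W$ with
\[
\I{U;W}\le(1+\eps/3)R,\qquad \I{U;Y\mid W}\le(1+\eps/3)D'\le(1+\eps/2)\,tD .
\]

Output $T=(W,Y)$, with the two parts drawn independently given $U$. Its rate is
\[
\I{U;W}+\I{U;Y\mid W}\le(1+\eps/3)R+\tfrac38\eps R\le(1+\eps)R .
\]
By Lemma~\ref{lem:sparse} and \eqref{eq:repeat}, its distortion satisfies
\[
\I{U;V\mid W,Y}\le\gamma+\frac{\I{U;Z\mid W}}t\le\gamma+\frac{(1+\eps/2)\,tD+\gamma}t\le(1+\eps)D. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lagrange}}\label{app:cor}

(a) If $U$ and $V$ are independent, return the constant encoder. Otherwise Pinsker's inequality provides a rational $\kappa$ with $0<\kappa\le\eps\,\I{U;V}/8$ and $\log(1/\kappa)$ polynomial in $N$.

Take $L=\lceil8\beta/\eps\rceil$ and $m=L^L+1$. Minimize $\mathsf R+\beta\mathsf D$ within $\kappa$ over the pseudo-encoders with $b_\emptyset\le n$. Put $R=\mathsf R(\xi)+\kappa$, which is positive because the empty word shows $\mathsf R\ge0$. Theorem~\ref{thm:surrogate}(a) gives $R+\beta\mathsf D(\xi)\le\F_\beta^*+2\kappa$. By part (b) and $\I{U;V}\le\F_\beta^*$, some tuple of words has objective at most
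\[
R+\beta\mathsf D(\xi)+\frac{\beta\,(3R+\I{U;V})}{L}\le\Big(1+\frac{4\beta}L\Big)(\F_\beta^*+2\kappa)\le\Big(1+\frac\eps2\Big)\F_\beta^*+3\kappa .
\]
Select the best tuple within $\kappa$, and use $4\kappa\le\eps\F_\beta^*/2$.

(b) Run the algorithm of Theorem~\ref{thm:ptas}, with its time limit, on all pairs $(R,D)\in(0,n+1]^2$ whose coordinates are multiples of $1/(20\lceil\beta/\gamma\rceil)$. One of these pairs is achievable and has $R+\beta D\le\F_\beta^*+\gamma/4$.

Repeat each run until its failure probability is at most $\gamma/(4\beta n)$. Among all the encoders returned and the constant encoder, select the best within $\gamma/4$. The constant encoder has objective at most $\beta\log n$, so the expected objective is at most $(1+\eps)(\F_\beta^*+\gamma/4)+\gamma/2$. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

Put $\eta=1/K$ and $\err=\eta+\tail(K)+K^3\sqrt\delta$. Implicit constants are absolute. Define
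\[
\phi(x,y)=x\log(x/y)-x+y\ge0,\qquad \phi(0,0)=0.
\]
We use four properties of $\phi$:
\begin{itemize}
\item it is homogeneous of degree one;
\item $\phi(x,y+\eta)\le\phi(x,y)+\eta$;
\item clipping both arguments at $K$ does not increase it;
\item for a random variable $A\ge0$, the function $y\mapsto\E\phi(A,y)$ is minimized at $y=\E A$.
\end{itemize}

Let $V'\sim p_V$ be independent of $(U,T)$. For every encoder, every law $\rho$ on its outputs and all functions $c_t\ge0$ on $\mathcal V$,
\begin{equation}\label{eq:var}
\F_\beta(T)\le\E\,\KL{p(\cdot\mid U)}{\rho}+\beta\,\E\,\phi\big(r(U,V'),c_T(V')\big).
\end{equation}
Indeed, the right side is minimized by $\rho=p_T$ and $c_t=\E[r(U,\cdot)\mid T=t]$, and it then equals $\F_\beta(T)$. This is the variational form of \cite{tishby}, with unnormalized $c_t$.

\textbf{Step 1: the discriminator approximates the ratio.} Let $\hat r$ be $\min\{q/(1-q),K\}$, rounded down to a multiple of $K^{-2}$. Put $q^*=r/(1+r)$. The gap $\delta$ is the Kullback--Leibler divergence between Bernoulli laws with parameters $q^*$ and $q$, averaged under $\frac12(p_{UV}+p_U\otimes p_V)$ \cite{dorent}. Pinsker's inequality gives $\E_{p_U\otimes p_V}(q-q^*)^2\le\delta$. The map $x\mapsto\min\{x/(1-x),K\}$ is $(K+1)^2$-Lipschitz, so
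\[
\E_{p_U\otimes p_V}|\hat r-r\wedge K|\le(K+1)^2\sqrt\delta+K^{-2}.
\]

For $y\in[\eta,2K]$ we have $|\partial_x\phi(x,y)|\le|\log x|+2\log K$. On $(0,K]$ we have $|\log x|\le\log K+\log_+(\eta/x)$, and the last term integrates to $\eta$. Hence, for all $y\in[\eta,2K]$,
\[
|\phi(r,y)-\phi(r\wedge K,y)|+|\phi(r\wedge K,y)-\phi(\hat r,y)|\le\omega ,
\]
where $\omega=3\,\mathbf 1\{r>K\}\,r\log r+3|\hat r-r\wedge K|\log K+\eta$ does not depend on $y$. Moreover,
\begin{equation}\label{eq:omega}
\E_{p_U\otimes p_V}[\omega]=O(\err).
\end{equation}

\textbf{Step 2: codebooks and their encoders.} Draw independent samples $u_1,\dots,u_n\sim p_U$ and $v_1,\dots,v_M\sim p_V$. The sizes $n$ and $M$ are fixed in Step 3. Put $h=K^8$ and $J=K^{2\lceil\beta\rceil+4}$.

A \emph{center} is a function of the form $c=\eta+\frac1h\sum_{l=1}^h\hat r(u_{i_l},\cdot)$. There are at most $n^h$ centers, and they take values in $[\eta,2K]$. A \emph{codebook} is a tuple $\mathbf c=(c_1,\dots,c_J)$ of centers. Define
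\[
d(u,c)=\E\,\phi\big(\hat r(u,V'),c(V')\big),\qquad
\hat d(u,c)=\frac1M\sum_{j=1}^M\phi\big(\hat r(u,v_j),c(v_j)\big).
\]
Let $\zeta(u)$ be the maximum of $|d(u,c)-\hat d(u,c)|$ over all centers. Put
\begin{equation}\label{eq:softmin}
\hat\Lambda_{\mathbf c}(u)=-\log\Big(\eta K^{-\beta}+\frac{1-\eta}J\sum_{t=1}^Je^{-\beta\hat d(u,c_t)}\Big),
\end{equation}
and define $\Lambda_{\mathbf c}$ in the same way with $d$ in place of $\hat d$. Both lie in $[0,2\beta\log K]$, and they differ by at most $\beta\zeta$.

The encoder $T_{\mathbf c}$ outputs $t\in\{0,\dots,J\}$ with probabilities proportional to the $J+1$ terms inside the logarithm in \eqref{eq:softmin}. With $\rho(0)=\eta$ and $\rho(t)=(1-\eta)/J$ for $t\ge1$,
\[
\KL{p(\cdot\mid u)}{\rho}+\beta\Big(p(0\mid u)\log K+\sum_{t\ge1}p(t\mid u)\,\hat d(u,c_t)\Big)=\hat\Lambda_{\mathbf c}(u).
\]

Apply \eqref{eq:var} with $c_0\equiv1$. For $t\ge1$, the cost $\E\phi(r(u,V'),c_t(V'))$ exceeds $\hat d(u,c_t)$ by at most $\zeta(u)+\E\,\omega(u,V')$. For $t=0$, the cost is $\E[r(u,V')\log r(u,V')]\le\log K+\E\,\omega(u,V')$. Using \eqref{eq:omega}, and then passing from $\hat\Lambda$ to $\Lambda$, we get
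\begin{equation}\label{eq:pop}
\F_\beta(T_{\mathbf c})\le\E_U\Lambda_{\mathbf c}(U)+2\beta\,\E_U\zeta(U)+O(\beta\,\err).
\end{equation}

\textbf{Step 3: all codebooks generalize.} For a center $c$, the summands of $\hat d(u,c)$ lie in $[0,4K^2]$, and the set of centers does not depend on the $v_j$. Condition on the $u_i$. Hoeffding's maximal inequality gives
\[
\E\,\zeta(u)=O\Big(K^2\sqrt{h\log n/M}\Big)
\]
for every $u$, including $u=u_i$.

A codebook is specified by $hJ$ indices. Fix these indices and condition on the corresponding points. The other sample points remain independent with law $p_U$, and the function $\Lambda_{\mathbf c}$ is now fixed. The fixed points make up a fraction at most $hJ/n$ of the sample. If $hJ\le n/2$, the same maximal inequality over the $n^{hJ}$ index tuples gives
\[
\E\max_{\mathbf c}\Big(\E_U\Lambda_{\mathbf c}(U)-\frac1n\sum_i\Lambda_{\mathbf c}(u_i)\Big)
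=O\Big(\beta\log K\sqrt{hJ\log n/n}\Big).
\]

Take $n=M=(K^4hJ)^2=K^{O(\beta)}$. The two bounds become $O(\eta)$ and $O(\beta\eta)$. Combine them with \eqref{eq:pop}, and pass back from $\Lambda$ to $\hat\Lambda$ on the sample. For any rule that selects a codebook from the data,
\begin{equation}\label{eq:gen}
\E\,\F_\beta(T_{\mathbf c})\le\E\,\frac1n\sum_i\hat\Lambda_{\mathbf c}(u_i)+O(\beta\,\err).
\end{equation}

\textbf{Step 4: the finite problem.} Let $\tilde U$ be uniform on $\{1,\dots,n\}$, and put $\theta=K^{-3}$. Given $\tilde U=i$, let the label $\tilde V$ equal $j$ with probability $\theta\,\hat r(u_i,v_j)/M$ for $j=1,\dots,M$, and let it equal $\bot$ otherwise. For an encoder $W$ of $\tilde U$, put
\[
\bar c_w=\E[\hat r(u_{\tilde U},\cdot)\mid W=w],\qquad
\hat\F(W)=\I{\tilde U;W}+\beta\,\E\,\hat d(u_{\tilde U},\bar c_W).
\]

The Kullback--Leibler divergence between two laws is the sum of $\phi$ over their coordinates. By homogeneity, the labels $1,\dots,M$ contribute $\theta\,\E\,\hat d(u_{\tilde U},\bar c_W)$ to $\I{\tilde U;\tilde V\mid W}$. The label $\bot$ contributes at most $2(\theta K)^2$, because $\phi(x,y)\le(x-y)^2/y$ and its probability always lies in $[1-\theta K,1]$.

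So the IB objective of $(\tilde U,\tilde V)$ with multiplier $\beta/\theta$ lies between $\hat\F$ and $\hat\F+2\beta\eta$. Corollary~\ref{cor:lagrange}(b) with $\gamma=\eta$ finds, in time $K^{C_\eps\beta}$, an encoder $W$ such that, given the samples,
\begin{equation}\label{eq:finite}
\E\,\hat\F(W)\le(1+\eps)\inf\hat\F+5\beta\eta .
\end{equation}

Next, let $T^*$ be any encoder of $U$, and put $c_t^*=\eta+\min\{\E[r(U,\cdot)\mid T^*=t],K\}$. Apply $T^*$ to $u_{\tilde U}$, and bound $\hat\F$ as in \eqref{eq:var}, using $\rho=p_{T^*}$ and the functions $c_t^*$. Averaging over the samples gives
\[
\E\inf\hat\F\le\I{U;T^*}+\beta\,\E\,d(U,c^*_{T^*}).
\]
In the last term, replace $\hat r$ by $r\wedge K$ using \eqref{eq:omega}, remove the shift by $\eta$, and undo the clipping. This bounds the right side by $\F_\beta(T^*)+O(\beta\,\err)$. Taking the infimum over $T^*$,
\begin{equation}\label{eq:opt}
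\E\inf\hat\F\le\F_\beta^*+O(\beta\,\err).
\end{equation}

\textbf{Step 5: sampling the codebook.} Condition on the samples and on the encoder $W$. Generate a center $c$ by drawing $w\sim p_W$, and then drawing $i_1,\dots,i_h$ independently from the law of $\tilde U$ given $W=w$. The codebook $\mathbf c$ consists of $J$ independent centers generated in this way. The algorithm returns $T_{\mathbf c}$.

For every $v$, we have $\E\big[|c(v)-\eta-\bar c_w(v)|\bigm| w\big]\le K/\sqrt h$. Also $|\partial_y\phi(x,y)|\le K^2$ when $x\le K$ and $y\ge\eta$. Therefore
\[
\E[\hat d(u_i,c)\mid w]\le\hat d(u_i,\bar c_w)+\eta+K^3/\sqrt h=\hat d(u_i,\bar c_w)+2\eta .
\]

Let $z_i=\E\,e^{-\beta\hat d(u_i,c)}$. Change the law of $w$ from $p_W$ to $p_{W\mid\tilde U=i}$ and apply Jensen's inequality:
\[
-\log z_i\le\KL{p_{W\mid\tilde U=i}}{p_W}+\beta\,\E[\hat d(u_i,\bar c_W)\mid\tilde U=i]+2\beta\eta .
\]
The average of the right side over $i$ is $\hat\F(W)+2\beta\eta$.

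The function $z\mapsto-\log(\eta K^{-\beta}+(1-\eta)z)$ is at most $-\log z+2\eta$, and it is $K^{\beta+1}$-Lipschitz on $[0,1]$. The empirical mean in \eqref{eq:softmin} at $u=u_i$ differs from $z_i$ by at most $J^{-1/2}\le K^{-\beta-2}$ in expectation. Hence
\[
\E\,\frac1n\sum_i\hat\Lambda_{\mathbf c}(u_i)\le\hat\F(W)+5\beta\eta .
\]

Together with \eqref{eq:gen}, \eqref{eq:finite} and \eqref{eq:opt}, this gives $\E\,\F_\beta(T_{\mathbf c})\le(1+\eps)\F_\beta^*+O(\beta\,\err)$. The algorithm evaluates $q$ at the $nM$ pairs $(u_i,v_j)$. Encoding a new input $u$ requires the $M$ values $q(u,v_j)$ and $O(JM)$ operations. \qed

\end{document}
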